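# HOW LONG MUST A WAVELET BE TO DECONVOLVE A SUPERSMOOTH DENSITY?

Claude

*Autonomous unpublished manuscript*

A supersmooth density $g$ of order $\nu$ is estimated from $n$ observations with density $q*g$, where the Fourier transform of $q$ decays regularly at a polynomial rate. We study estimators that shrink the empirical coefficients in a sufficiently smooth, compactly supported orthonormal wavelet basis. They can attain the nearly parametric rate of Meyer wavelets if and only if the support length is at least of order $\ln n$. For length $c\ln n$ we find the exact asymptotic maximal risk of the best wavelet with the best keep-or-kill rule. Its relative excess over the Fourier cut-off benchmark is exponentially small in $c$, against order $1/c$ for Daubechies wavelets. One fixed compactly supported basis, with filters that vary between levels, can attain the rate if and only if $\nu<1$. For $\nu\ge1$ a series test describes the loss.

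*AMS subject classifications.* Primary 62G07; secondary 42C40.
*Key words and phrases.* Deconvolution, compactly supported wavelet, supersmooth density, thresholding, weighted polynomial.

**1. Introduction.** Suppose that the data are
$$X_i=\theta_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where all the summands are independent, the errors $\varepsilon_i$ have a known density $q$, and the common density $g$ of the $\theta_i$ is to be estimated. We take the Fourier transform $\tilde q(\omega)$ to be of order $|\omega|^{-\gamma}$. The density $g$ is supersmooth of order $\nu$: roughly, $\tilde g(\omega)$ decays like $\exp(-\varrho|\omega|^\nu)$.

Pensky and Vidakovic (1999) expanded $g$ in Meyer wavelets and estimated the coefficients without bias. Their linear estimator has mean integrated squared error (MISE) of order
$$n^{-1}(\ln n)^{(2\gamma+1)/\nu}.\tag{1.1}$$
Their adaptive estimator, which thresholds whole levels, is rate optimal on Sobolev balls. It satisfies (1.1) for $\nu<1/2$, and with $2+\varepsilon$ in place of $1/\nu$ otherwise. They attribute these results to the band-limited wavelet, and remark without proof that a wavelet with bounded support is confined to a rate $n^{-2s/(2s+1)}$ fixed by its regularity $s$.

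Later work on supersmooth densities also relies on band-limited functions [see Butucea (2004) and Lounici and Nickl (2011)]. In particular, Comte, Rozenholc and Taupin (2006) obtain (1.1) adaptively with the sinc basis. Other wavelet deconvolution estimators were studied under finite smoothness by Fan and Koo (2002) and Pensky (2002). We know of no lower bound for supersmooth densities that applies to all regular wavelets of a given length, and of no compactly supported wavelet basis shown to attain (1.1).

Here we determine how far the results of Pensky and Vidakovic can be carried over to compact support. For regular wavelets supported on $[0,N]$, with $N$ odd and between a constant and $\ln n$, the best maximal MISE is of exact order
$$N^{(2\gamma+1)/\nu}\,n^{-(N+1)/(N+2\gamma+2)}.$$
The lower bound allows any shrinkage of the empirical coefficients, even by an oracle who knows $g$. For $N\sim c\ln n$ and keep-or-kill rules we find the exact constant and construct wavelets that attain it. Daubechies wavelets miss it for every $c$. Finally, if the filter may change with the level, a single compactly supported basis matches the adaptive rates quoted above, and improves them for $\nu\ge1/2$. No such basis attains (1.1) when $\nu\ge1$.

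Several tools are borrowed. Bases with level-dependent Daubechies filters are studied by Cohen and Dyn (1996). The design of filters for a given signal or frequency band is classical [see Tewfik, Sinha and Jorgensen (1992), Rioul and Duhamel (1994), Shen and Strang (1999)]. Our weighted version of this problem is solved with the potential theory in Saff and Totik (1997), using the representation of Buyarov and Rakhmanov (1999). The comparison with a keep-or-kill oracle goes back to Donoho and Johnstone (1994).

Section 2 defines the bases and the estimators. Wavelets of a given length are treated in Section 3, and fixed bases in Section 4. Examples and a discussion follow in Sections 5 and 6. The theorems are proved in the Appendix.

**2. Shrinkage estimators based on compactly supported wavelets.** Write $\tilde f(\omega)=\int e^{-i\omega x}f(x)\,dx$. We assume throughout that $\tilde q$ is continuously differentiable, has no real zeros, and satisfies
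$$|\tilde q(\omega)|\sim A_0|\omega|^{-\gamma}\quad(|\omega|\to\infty),\qquad \sup_\omega|\tilde q'(\omega)/\tilde q(\omega)|<\infty.\tag{2.1}$$
This covers double-exponential and gamma errors. The error-free case $\tilde q\equiv1$, $\gamma=0$, is also allowed.

Fix $\alpha\ge0$ and $\nu,\varrho,A>0$. Let $\mathscr S$ be the class of densities with
$$\int|\tilde g|^2W\le A,\qquad W(\omega)=(1+\omega^2)^\alpha e^{2\varrho|\omega|^\nu},$$
and let $\mathcal M(\hat g)=\sup_{g\in\mathscr S}\mathbf E\|\hat g-g\|_2^2$. Put
$$T=\Big(\frac{\ln n}{2\varrho}\Big)^{1/\nu},\qquad \mathcal V(t)=\frac{t^{2\gamma+1}}{\pi A_0^2(2\gamma+1)},\qquad \rho_n=\frac{\mathcal V(T)}n.$$
Fourier inversion on $[-T,T]$ has squared bias $O(1/n)$ and integrated variance at most $(1+o(1))\rho_n$. Thus $\rho_n$, which has the order (1.1), is our benchmark.

A *filter of length* $N$, where $N$ is odd, is a function $H(\xi)=\sum_{l=0}^Nh_le^{-il\xi}$ with real coefficients such that $H(0)=1$ and $|H(\xi)|^2+|H(\xi+\pi)|^2=1$. Some coefficients may vanish. Set
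$$G(\xi)=e^{-iN\xi}\,\overline{H(\xi+\pi)},\qquad E(\xi)=|G(\xi)|^2.$$

A *system* assigns a filter $H_j$ of length $N_j$ to each level $j=j_0,j_0+1,\dots$, where $j_0\ge0$ is real, so that
$$S_j=\sum_{i\ge j}N_i2^{-i-1}<\infty.$$
Define
$$\Phi_j(\omega)=\prod_{i\ge j}H_i(2^{-i-1}\omega),\qquad \Psi_j(\omega)=G_j(2^{-j-1}\omega)\Phi_{j+1}(\omega).$$
Let $\varphi_{j,k}$ and $\psi_{j,k}$ have Fourier transforms $2^{-j/2}e^{-ik\omega/2^j}\Phi_j(\omega)$ and $2^{-j/2}e^{-ik\omega/2^j}\Psi_j(\omega)$. Both are supported in $k2^{-j}+[0,S_j]$.

The system is *$D$-regular* if, for every level $m$, the functions $\varphi_{m,k}$ and $\psi_{j,k}$, $j\ge m$, $k\in\mathbf Z$, form an orthonormal basis and
$$\int|\Phi_m(\omega)|^2(1+2^{-m}|\omega|)^{2\gamma+2}\,d\omega\le D2^m.\tag{2.2}$$
It is *stationary of length $N$* if one filter of length $N$ is used at all levels. This gives the usual wavelets supported on $[0,N]$, and (2.2) then bounds the norm of the scaling function in the Sobolev space of order $\gamma+1$.

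For a basis function $e$, define $v$ by $\tilde v(\omega)=\tilde e(\omega)/\tilde q(-\omega)$. The mean $n^{-1}\sum_lv(X_l)$ is unbiased for $\int eg$. Denote these means by $\hat a_{m,k}$ and $\hat b_{j,k}$. A *shrinkage estimator* has the form
$$\hat g=\sum_k\chi_k\hat a_{m,k}\varphi_{m,k}+\sum_{j\ge m,\ 2^j\le n}\ \sum_k\chi_{j,k}\hat b_{j,k}\psi_{j,k},\tag{2.3}$$
where $m$ is a nonrandom level with $2^m\le n$ and the weights $\chi\in[0,1]$ are arbitrary functions of the data. In our lower bounds the weights may also depend on $g$.

The estimator is *keep-or-kill* if all weights are 0 or 1. This includes hard thresholding of single coefficients, blocks or whole levels. The *linear estimator at level $m$* has $\chi_k=1$ and $\chi_{j,k}=0$.

Filters are conveniently described by polynomials. The function $E-1/2$ contains only cosines of odd multiples of $\xi$, with $E(0)=0$ and $E(\pi/2)=1/2$. Hence there is an odd polynomial $Q$ with
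$$E'(\xi)=Q(\sin\xi),\qquad \deg Q\le N,\qquad \max_{[-1,1]}|Q|\ge1/\pi.\tag{2.4}$$
Conversely, let $Q\ne0$ be odd, of degree at most $N$, and nonnegative on $[0,1]$. By the Fejér–Riesz theorem,
$$E(\xi)=\int_0^\xi Q(\sin t)\,dt\Big/\int_0^\pi Q(\sin t)\,dt\tag{2.5}$$
comes from a filter of length $N$. The choice $Q(s)=s^N$ gives the Daubechies filters [see Daubechies (1992), Chapter 6]. For them, the substitution $\sin t=u\sin\xi$ shows that
$$E(\xi)\le\tfrac12|\sin\xi|^{N+1},\qquad|\xi|\le\pi/2.\tag{2.6}$$

**3. Asymptotic risk of the best wavelet of a given length.** Let $N_0$ and $D_0$ be the constants of Lemma 1, which depend only on $\gamma$, and fix $D\ge D_0$. Denote by $\mathcal R_n(N)$ the infimum of $\mathcal M(\hat g)$ over all $D$-regular stationary systems of length $N$ and all keep-or-kill estimators. It is nonincreasing in $N$.

THEOREM 1. *For large $n$, uniformly in odd $N$ with $N_0\le N\le\ln n$,*
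$$\mathcal R_n(N)\asymp N^{(2\gamma+1)/\nu}\,n^{-(N+1)/(N+2\gamma+2)}.\tag{3.1}$$
*A linear Daubechies estimator attains this order. The lower bound holds for all shrinkage estimators in these systems.*

For fixed $N$ the rate is $n^{-2s/(2s+2\gamma+1)}$ with $s=(N+1)/2$, which gives a precise form to the remark of Pensky and Vidakovic. In general, the ratio of (3.1) to $\rho_n$ is of order $(u^{-1/\nu}e^u)^{2\gamma+1}$, where $u=\ln n/(N+2\gamma+2)$. Together with monotonicity in $N$, this proves the following.

COROLLARY 1. *For odd $N_n\ge N_0$, one has $\mathcal R_n(N_n)=O(\rho_n)$ if and only if $\liminf N_n/\ln n>0$.*

To describe the critical range, define for $0<\vartheta<\pi/2$
$$\mu(\vartheta)=\frac{2\nu}\pi\int_0^\vartheta\frac{t^{\nu-1}\sin t\,dt}{\sqrt{\sin^2\vartheta-\sin^2t}},\qquad \sigma(\vartheta)=\int_0^\vartheta\ln\cot(t/2)\,d\mu(t).$$
For each $c>0$ the equation $\mu(\vartheta)=c\,\sigma(\vartheta)$ has a unique root $\vartheta_c$ (Lemma 5). Put
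$$F_*(c)=\frac\pi2\,\sigma(\vartheta_c)^{-1/\nu},\qquad F_{\rm Dau}(c)=\max_{0<\xi\le\pi/2}\frac\pi{2\xi}\,(1+c\ln\sin\xi)_+^{1/\nu}.$$

THEOREM 2. *Let $N$ be odd and $N/\ln n\to c\in(0,\infty)$. Then*
$$\mathcal R_n(N)\sim F_*(c)^{2\gamma+1}\rho_n.\tag{3.2}$$
*If only Daubechies filters of length $N$ are allowed, (3.2) holds with $F_{\rm Dau}$ in place of $F_*$. Moreover, $1<F_*(c)<F_{\rm Dau}(c)$ for all $c$, and as $c\to\infty$,*
$$F_*(c)-1=\exp\Big\{-(1+o(1))\frac{\pi^2c}{4\nu}\Big\},\qquad F_{\rm Dau}(c)-1\sim\frac{2\nu}{\pi^2c}.\tag{3.3}$$

The factor $F_*$ measures forced oversampling. Only frequencies up to $T$ need to be estimated, but a short filter lets part of them leak into higher levels. Those levels cannot be discarded, and keeping them admits all the noise up to frequency $F_*T$. The filters that attain (3.2) in the limit are explicit: their polynomials $Q$ are a power of $s$ times a product of squared Chebyshev polynomials [see (A.14)].

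**4. Estimation in a basis that does not depend on $n$.** The wavelets of Theorem 2 change with the sample size. We now fix one system, with levels $j=0,1,\dots$, and let the filter length grow with the level instead.

Let $\hat g^{\,\rm th}$ be the estimator (2.3) with $m=0$, $\chi_k=1$ and
$$\chi_{j,k}=I\big(2^{j(2\gamma+1)}\le n\big)\,I\Big(\sum_l\hat b_{j,l}^2>\delta_0^2\,2^{j(2\gamma+1)}/n\Big).$$
This is the global thresholding rule of Pensky and Vidakovic, started at level 0. We fix $\delta_0\ge4C_q+2$, where the constant $C_q$ of Lemma 1 depends only on $q$.

THEOREM 3. *At level $j$ use a Daubechies filter whose length is the least odd integer not below $\max\{N_0,2^j(j+1)^{-2}\}$. This system is $D_0$-regular and has $S_j=O(1/(j+1))$. For all parameters of the class, now including the Sobolev case $\varrho=0$,*
$$\mathcal M(\hat g^{\,\rm th})=\begin{cases}O\big(n^{-2\alpha/(2\alpha+2\gamma+1)}\big),&\varrho=0,\ \alpha>0,\\ O\big(n^{-1}(\ln n)^{(2\gamma+1)/\nu}\big),&\varrho>0,\ \nu<1,\\ O\big(n^{-1}[\ln n\,(\ln\ln n)^2]^{2\gamma+1}\big),&\varrho>0,\ \nu\ge1.\end{cases}$$

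The change at $\nu=1$ cannot be avoided. Let $w:[0,\infty)\to[2,\infty)$ be nondecreasing with $\sup_tw(2t)/w(t)<\infty$. Put $d(j)=\ln w(j)$ if $\nu=1$, and $d(j)=j+1$ if $\nu>1$.

THEOREM 4. *Let $\nu\ge1$. There exist a fixed system, $D$-regular for some $D$, and shrinkage estimators in it with*
$$\mathcal M(\hat g_n)=O\big(n^{-1}[\ln n\;w(\ln\ln n)]^{2\gamma+1}\big)\tag{4.1}$$
*if and only if*
$$\sum_j\frac1{w(j)\,d(j)}<\infty.\tag{4.2}$$
*When (4.2) holds, $\hat g^{\,\rm th}$ attains (4.1) in a suitable system.*

The series diverges for constant $w$. Hence a fixed regular system can attain $O(\rho_n)$ if and only if $\nu<1$.

**5. Examples.** In both examples the errors are double-exponential, so $2\gamma+1=5$.

EXAMPLE 1. Let $\nu=1$, the order of smoothness of a Cauchy density. With $\cosh y=1/\cos\vartheta$ we have $\mu(\vartheta)=2y/\pi$ and $\cot(\vartheta/2)=\coth(y/2)$. It follows that $F_*(c)=\pi^2c/(4y)$, where $y>0$ solves
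$$\frac yc=\frac{\pi^2}4-2\sum_{k=1,3,5,\dots}\frac{e^{-ky}}{k^2}.$$
The limiting ratios of the risk to $\rho_n$, rounded, are as follows.

| Support length | Best wavelet, $F_*^5$ | Daubechies wavelet, $F_{\rm Dau}^5$ |
|---|---|---|
| $\ln n$ | 1.56 | 4.01 |
| $2\ln n$ | 1.03 | 1.81 |

EXAMPLE 2. Let $\nu=2$, the order of smoothness of a normal density. Then $\rho_n\asymp n^{-1}(\ln n)^{5/2}$, and the adaptive bound of Pensky and Vidakovic is $n^{-1}(\ln n)^{10+\varepsilon}$. By Theorem 4, a fixed compactly supported regular system can attain
$$n^{-1}(\ln n)^5(\ln\ln\ln n)^b$$
if and only if $b>5$.

**6. Discussion.** The obstacle to the nearly parametric rate is a short filter. At level $j$ the filter length must be at least of order $2^{j\nu}$, while compact support requires $\sum N_j2^{-j}<\infty$. These two demands are compatible exactly when $\nu<1$.

The lower bounds concern the estimators (2.3) in systems satisfying (2.2). They are not minimax bounds over all estimators, since one can always expand a Fourier cut-off estimator in any basis. The exact constant is proved for keep-or-kill rules only, and the estimators that attain it use $\nu$ and $\varrho$.

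For normal or Cauchy errors the estimators (2.3) do not exist. If $\tilde e/\tilde q$ is square integrable in those cases, then $e$ is analytic and cannot have compact support.

## APPENDIX

Constants in $C$, $O$, $\lesssim$ and $\gtrsim$ may depend on $q$, $D$ and the class. We use three standard inequalities.

*Bernstein.* If $f$ is the Fourier transform of a finite complex measure on $[-S,S]$, then $\|f'\|_\infty\le S\|f\|_\infty$.

*Videnskii* [see Borwein and Erdélyi (1995), Section 5.1]. If $t$ is a trigonometric polynomial of degree at most $N$ and $0<\tau\le\pi/2$, then
$$\max_{[-\tau,\tau]}|t'|\le4(N+1)^2\tau^{-1}\max_{[-\tau,\tau]}|t|.\tag{A.1}$$

*Talagrand* [see Bousquet (2002)]. Let $Z=\sup_f|n^{-1}\sum_lf(X_l)-\mathbf Ef(X_1)|$, over a countable class with $|f|\le b$ and $\operatorname{Var}f(X_1)\le V$. For an absolute constant $K_0>0$ and all $t>0$,
$$P(Z\ge2\mathbf EZ+t)\le\exp\{-K_0n\min(t^2/V,\,t/b)\}.\tag{A.2}$$

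A *layer* of level $j$ is one of the families $(e_k)=(\varphi_{j,k})$ or $(e_k)=(\psi_{j,k})$. We identify it with $\Xi=\Phi_j$ or $\Xi=\Psi_j$, and write $v_k$ for the function associated with $e_k$ in Section 2. In a regular system,
$$|\Xi|\le1,\qquad|\Xi'|\le S_j,\qquad\int|\Xi|^2=2\pi2^j,\qquad|\Phi_j|^2+\sum_{i\ge j}|\Psi_i|^2=1.\tag{A.3}$$
The last identity follows from $|\Psi_i|^2=|\Phi_{i+1}|^2-|\Phi_i|^2$ and $\Phi_i\to1$. From (2.1), (2.2), (A.3) and the Cauchy–Schwarz inequality,
$$\Delta(\Xi):=2^j\|v_0\|_2^2=\frac1{2\pi}\int\frac{|\Xi|^2}{|\tilde q|^2}\asymp2^{j(2\gamma+1)},\qquad\|v_0\|_\infty^2\lesssim2^{j(2\gamma+1)}.\tag{A.4}$$

LEMMA 1. *There are constants $N_0,D_0$ depending only on $\gamma$, and $C_q$ depending only on $q$, with the following property. Suppose that, for some $\beta\ge N_0$, all filters of a system satisfy*
$$E_j(\xi)\le|\sin\xi|^\beta,\qquad|\xi|\le\pi/2.\tag{A.5}$$
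*Then the system is $D_0$-regular, and every layer of level $j$ satisfies*
$$\sup_x\sum_kv_k^2(x)\le C_q^22^{j(2\gamma+1)},\qquad\Big\|\sum_kz_kv_k\Big\|_2^2\le C_q^22^{2j\gamma}\sum_kz_k^2.$$
*For the layer $\Phi_j$, the supremum is at most $(1+o(1))\mathcal V(\pi2^j)$ as $j,\beta\to\infty$.*

PROOF. Let $\langle\xi\rangle$ be the distance from $\xi$ to $2\pi\mathbf Z$. Put $h(\xi)=1$ if $\langle\xi\rangle\le\pi/2$ and $h(\xi)=|\sin\xi|$ otherwise. With $\Gamma(\xi)=\prod_{r\ge1}h(2^{-r}\xi)$, condition (A.5) gives $|\Phi_j(2^j\xi)|^2\le\Gamma(\xi)^\beta$. Note that $\Gamma\le1$, and that $\Gamma(\xi)<1$ for $|\xi|>\pi$.

For a small absolute constant $a>0$,
$$h(\xi)\langle\xi\rangle^a\le2^{-a/2}\langle2\xi\rangle^a.$$
This is clear if $\langle\xi\rangle\le\pi/2$. If $\langle\xi\rangle=\pi-t$ with $0<t<\pi/2$, it reads $\sin t\le[\sqrt2t/(\pi-t)]^a$. That is trivial for $t\ge t_0=\pi/(1+\sqrt2)$. It holds on $(0,t_0]$ for small $a$ because $\ln[\sqrt2t/(\pi-t)]/\ln\sin t$ is bounded there.

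For $|\xi|>\pi$, apply the inequality at $\xi/2,\dots,\xi/2^r$, where $\pi/2<2^{-r}|\xi|\le\pi$. This yields $\Gamma(\xi)\le2^a(\pi/|\xi|)^{a/2}$. Choose $N_0\ge4(\gamma+2)/a$. Then
$$\Gamma(\xi)^{\beta/2}\le C(1+|\xi|)^{-\gamma-2}$$
for all $\beta\ge N_0$, with $C$ depending only on $\gamma$. This proves (2.2).

Consider the truncated products $I(|\omega|\le\pi2^J)\prod_{j\le i<J}|H_i(2^{-i-1}\omega)|^2$. By induction and the filter identity, their $2\pi2^j$-periodizations equal 1 almost everywhere. They are dominated by $\Gamma(2^{-j}\omega)^\beta$, so the periodization of $|\Phi_j|^2$ also equals 1. Thus the $\varphi_{j,k}$ are orthonormal. The filter identity splits the span of the layer $\Phi_{j+1}$ orthogonally into those of $\Phi_j$ and $\Psi_j$, and $\Phi_j\to1$ gives completeness.

Let $\Sigma(\omega)=\sum_l|\Xi/\tilde q|(\omega+2\pi l2^j)$, so that $\Sigma\lesssim2^{j\gamma}$. Parseval's identity on one period gives
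$$\sum_kv_k^2(x)\le\frac1{2\pi}\int_{-\pi2^j}^{\pi2^j}\Sigma^2,\qquad\Big\|\sum_kz_kv_k\Big\|_2^2\le\|\Sigma\|_\infty^2\sum_kz_k^2.$$
For $\Xi=\Phi_j$ and $|\xi|<\pi$,
$$\Sigma(2^j\xi)\le|\tilde q(2^j\xi)|^{-1}+C2^{j\gamma}\sum_{l\ne0}|l|^\gamma\,\Gamma(\xi+2\pi l)^{\beta/2}.$$
The last sum tends boundedly to zero as $\beta\to\infty$, which proves the final assertion. □

LEMMA 2. *In a regular system, let $P_J$ be the projection onto the span of the $\varphi_{J,k}$. For $g\in\mathscr S$ and $0<\Theta\le\pi2^J$,*
$$\|g-P_Jg\|_2^2\lesssim\frac1{W(\Theta)}+\sup_{|\omega|\le\Theta}\frac{\sum_{j\ge J}E_j(2^{-j-1}\omega)}{W(\omega)}.$$

PROOF. Let $\tilde g_1=\tilde g\,I(|\omega|\le\Theta)$. Then $\|g-g_1\|_2^2\lesssim1/W(\Theta)$. By Parseval's identity, $\|g_1-P_Jg_1\|_2^2=(2\pi)^{-1}\int|\tilde g_1|^2(1-|\Phi_J|^2)$. Now use (A.3) and $|\Psi_j(\omega)|^2\le E_j(2^{-j-1}\omega)$. □

A layer $\Xi$ of level $j$ is called *$B$-flat at $\omega$* if $B\ge1+S_j$, $\omega\ge1/B$, $\Xi(\omega)\ne0$ and
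$$|\Xi(\omega+u)-\Xi(\omega)|\le B|u|\,|\Xi(\omega)|\qquad\text{for }|u|\le1/B.$$
Its *leakage* there is $\ell=|\Xi(\omega)|^2/W(\omega+1)\le1$. Flatness persists when $B$ is increased. By (A.3) and $\Phi_m(0)=1$,
$$\Phi_m\text{ is }B\text{-flat at }1/B\text{ for }B=2(1+S_m),\text{ with }\ell\gtrsim1.\tag{A.6}$$

LEMMA 3. *Let $j$ be a level of a regular system and $1\le\Theta\le\pi2^j$. Put*
$$\tau=2^{-j-1}\Theta,\qquad E^*=\max_{[-\tau,\tau]}E_j,\qquad B=12(N_j+1)^2(1+S_j)^2\Theta.$$
*Then $E^*\ge(\tau/4\pi)^{N_j+1}$. Moreover, some $\Psi_i$ with $i\ge j$ is $B$-flat at a point where its leakage is at least $E^*/[B^2W(\Theta+1)]$.*

PROOF. Write $N=N_j$ and $Y=4(N+1)^2$. By (A.1), the polynomial in (2.4) is bounded by $YE^*/\tau$ on $[-\sin\tau,\sin\tau]$. Chebyshev's bound on the growth of a polynomial gives
$$1/\pi\le YE^*\tau^{-1}(2/\sin\tau)^N.$$
Since $\sin\tau\ge2\tau/\pi$ and $Y\le4^{N+1}$, the first assertion follows.

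Let $t(\omega)=G_j(2^{-j-1}\omega)$, and choose $\omega\in(0,\Theta]$ with $|t(\omega)|^2=E^*$. Repeated use of (A.1) gives $|t^{(r)}(\omega)|\le Y^r|t(\omega)|$. By Taylor's series, $|t(\omega+u)-t(\omega)|\le2Y|u||t(\omega)|$ for $|u|\le1/Y$.

If $|\Phi_{j+1}(\omega)|^2\ge1/2$, take $i=j$. Then $|\Psi_j(\omega)|^2\ge E^*/2$, and the increment bound in the definition of flatness holds with constant $\sqrt2(2Y+S_j)\le B$.

Otherwise $\sum_{i>j}|\Psi_i(\omega)|^2>1/2$. Since $G_i(0)=0$, Bernstein's inequality gives $|\Psi_i(\omega)|\le N_i2^{-i-1}\Theta$, and so $\sum_{i>j}|\Psi_i(\omega)|\le S_j\Theta$. Hence some $i>j$ has $|\Psi_i(\omega)|\ge1/(2S_j\Theta)\ge1/B$. By (A.3), the increment bound holds with constant $2S_j^2\Theta\le B$.

In both cases, the increment bound and $\Psi_i(0)=0$ force $\omega\ge1/B$. □

LEMMA 4. *Let $\hat g$ be a shrinkage estimator in a $D$-regular system, with layers $\Phi_m,\Psi_m,\Psi_{m+1},\dots$.*

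(a) *If one of these layers, of level $j$, is $B$-flat with leakage $\ell$, then*
$$\mathcal M(\hat g)\gtrsim\min\{2^{j(2\gamma+1)}/n,\ \ell/B^3\}.$$

(b) *Fix an integer $r$ and $\eta>0$. Suppose that at most $r$ distinct layers $\Xi_i$, of levels $j_i$, are each $B$-flat with leakage at least $n^{-1+\eta}$, where $B$ and the $2^{j_i}$ are $n^{o(1)}$. If $\hat g$ is keep-or-kill, then*
$$\mathcal M(\hat g)\ge(1-o(1))\,n^{-1}\sum_i\Delta(\Xi_i).$$

PROOF. Put $r=1$ in (a). Fix an everywhere positive density $f$ with $\tilde f$ supported in $[-1,1]$, such as an average of two suitable translates of the Fejér kernel. It is bounded and Lipschitz. Fix $R\ge1$ and $0<\delta\le1/(2r)$; constants may depend on both.

For $L\ge B$, let $g_0(x)=L^{-1}f(x/L)$ and
$$g(x)=g_0(x)\Big[1+\delta\sum_iW(\omega_i+1)^{-1/2}\cos(\omega_ix+\phi_i)\Big].$$
Here $\omega_i$ are the points of flatness and $\phi_i$ are independent uniform phases. Since $\omega_i\ge1/L$, this is a density. Also $\int|\tilde g|^2W\lesssim1/L$, so $g\in\mathscr S$ for large $L$. It suffices to bound the risk averaged over the phases.

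Fix one of the layers and drop its index. Let $x_k=k2^{-j}$ and $b_k=\int e_kg$, and consider only those $k$ with $|x_k|\le RL$. We take $L/B$ large.

*Size of the coefficients.* By flatness,
$$\begin{aligned}\int e_k(x)g_0(x)e^{i\omega x}dx&=\frac{2^{-j/2}}{2\pi}\int_{-1/L}^{1/L}\tilde g_0(u)e^{i(\omega+u)x_k}\,\overline{\Xi(\omega+u)}\,du\\&=2^{-j/2}e^{i\omega x_k}\,\overline{\Xi(\omega)}\,\big[g_0(x_k)+O(B/L^2)\big].\end{aligned}$$
The modulus of this expression is $\gtrsim2^{-j/2}|\Xi(\omega)|/L$. Condition on the other phases, and use $\sup_tP(|\cos\phi-t|\le z)\le C\sqrt z$. For each $k$ and $0<z<1$, with probability at least $1-C\sqrt z$ over the phases,
$$b_k^2\gtrsim z^2\,2^{-j}\ell/L^2.\tag{A.7}$$

*Size of the noise.* We first show that $\|xv_0\|_2\lesssim B\|v_0\|_2$. By (2.1), $|\tilde v_0'|\lesssim|\tilde v_0|+|\tilde e_0'/\tilde q|$. Write $xe_0(x)=B\zeta(x/B)e_0(x)$, with a fixed smooth compactly supported $\zeta$ equal to the identity on $[0,1]$. This expresses $\tilde e_0'$ as a convolution with $\tilde e_0$. Young's inequality and the bound $|\tilde q(\omega-u)/\tilde q(\omega)|\lesssim(1+|u|)^\gamma$ give the claim.

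Next, $L(q*g_0)(x)-f(x/L)\to0$ uniformly as $L\to\infty$. It follows that, uniformly as $L/B\to\infty$,
$$\int v_k^2\,(q*g_0)=L^{-1}\|v_0\|_2^2\,[f(x_k/L)+o(1)].$$
Furthermore, $|g/g_0-1|\le r\delta$, $b_k^2\le S_j\|g\|_\infty^2\lesssim B/L^2$ and $\|v_0\|_2\ge1$.

Let $Z_k$ be the error of the empirical coefficient and $s_k^2$ its variance, for given phases. We have shown that
$$s_k^2\ge(1-r\delta-o(1))\frac{\|v_0\|_2^2f(x_k/L)}{nL},\qquad s_k^2\asymp\frac{2^{2j\gamma}}{nL}.\tag{A.8}$$
By (A.4), the kurtosis satisfies
$$\kappa:=\frac{\mathbf EZ_k^4}{s_k^4}\le3+\frac{4\|v_0\|_\infty^2}{n^2s_k^2}\le3+\frac{C2^jL}n.$$

*Part* (a). Take $R=1$, $\delta=1/2$, $z$ a small constant and $L/B$ a large constant. Suppose that $b_k>0$; the other sign is symmetric. Whatever the weight in $[0,1]$, the squared error in this coordinate is at least $\min(b_k^2,Y^2)$, where $Y=\max(-Z_k,0)$.

Hölder's inequality gives $\mathbf EY=\mathbf E|Z_k|/2\ge s_k/(2\sqrt\kappa)$. By the Paley–Zygmund inequality, $Y\ge s_k/(4\sqrt\kappa)$ with probability at least $1/(16\kappa)$. So the coordinate risk is $\gtrsim\kappa^{-2}\min(b_k^2,s_k^2)$. There are at least $2^jL$ indices $k$, and (A.7) and (A.8) give
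$$\mathcal M(\hat g)\gtrsim(1+2^jL/n)^{-2}\min\{2^{j(2\gamma+1)}/n,\ \ell/L\}.$$
This proves (a) if $2^j\le n/L$. If $n/L<2^j\le n$, the right side is $\gtrsim\ell/L^3$. If $2^j>n$, the layer is discarded and (A.7) gives $\mathcal M(\hat g)\gtrsim\ell/L$.

*Part* (b). Take $L=B\ln n$ and $z=1/\ln n$. The squared error in a coordinate is now at least
$$\min(b_k^2,Z_k^2)\ge Z_k^2-Z_k^4/b_k^2.$$
Here $\kappa=O(1)$, and $s_k^2/b_k^2\le n^{-\eta+o(1)}$ on the event (A.7). On that event the coordinate risk is therefore at least $(1-o(1))s_k^2$. Summing (A.8) over $k$ and over the layers gives
$$\mathcal M(\hat g)\ge(1-r\delta-o(1))\Big(\int_{-R}^Rf\Big)\,n^{-1}\sum_i\Delta(\Xi_i).$$
Since $\delta$ can be arbitrarily small and $R$ arbitrarily large, (b) follows. □

Let $\mathrm g(z)=\ln|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$, extended by zero on $[-1,1]$. Put
$$U_\vartheta(z)=\int_0^\vartheta\mathrm g(z/\sin t)\,d\mu(t).$$

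LEMMA 5. *On $(0,\pi/2)$ the functions $\mu$ and $\mu/\sigma$ increase continuously and strictly from $0$ to $\infty$, and $\sigma$ does so from $0$ to $(\pi/2)^\nu$. For $|\xi|\le\pi/2$,*
$$U_\vartheta(\sin\xi)\le|\xi|^\nu,\quad\text{with equality if }|\xi|\le\vartheta.\tag{A.9}$$
*If $\Lambda>0$ and $Q$ is a polynomial of degree at most $\Lambda\mu(\vartheta)$, then*
$$\max_{[-1,1]}|Q|\le e^{\Lambda\sigma(\vartheta)}\max_{|\xi|\le\vartheta}|Q(\sin\xi)|e^{-\Lambda|\xi|^\nu}.\tag{A.10}$$

PROOF. Let $V(s)=(\arcsin s)^\nu$. With $a=\sin\vartheta$,
$$\mu(\vartheta)=\frac2\pi\int_0^a\frac{uV'(u)\,du}{\sqrt{a^2-u^2}}=\frac2\pi\int_0^1\frac{auV'(au)\,du}{\sqrt{1-u^2}}.$$
At $s=\sin t$ we have $sV'(s)=\nu t^{\nu-1}\tan t$, which is increasing. So $\mu$ is continuous and strictly increasing, and $\mu(\vartheta)=O(\vartheta^\nu)$ at zero.

The integral of $\sin t\,(\sin^2\vartheta-\sin^2t)^{-1/2}$ over $(0,\vartheta)$ equals $\operatorname{arcosh}(1/\cos\vartheta)$. As $\vartheta\to\pi/2$, only a bounded part of it comes from outside any fixed neighborhood of $\pi/2$. Hence
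$$\mu(\pi/2-\delta)\sim\frac{2\nu}\pi\Big(\frac\pi2\Big)^{\nu-1}\ln\frac1\delta,\qquad\delta\to0.\tag{A.11}$$

For $s=\sin\xi\in(0,1)$, integration by parts and Fubini's theorem give
$$\int_0^\xi\mathrm g\Big(\frac s{\sin t}\Big)d\mu(t)=\frac2\pi\int_0^suV'(u)\int_u^s\frac{s\,da}{a\sqrt{(a^2-u^2)(s^2-a^2)}}\,du=V(s),$$
since the inner integral equals $\pi/(2u)$. Monotone convergence extends this to $s=1$. This proves (A.9).

Because $\mathrm g(1/\sin t)=\ln\cot(t/2)$, we also obtain $\max_{[-1,1]}U_\vartheta=U_\vartheta(1)=\sigma(\vartheta)$, and $\sigma$ increases to $(\pi/2)^\nu$. The ratio $\sigma/\mu$ is the $d\mu$-average over $(0,\vartheta)$ of the strictly decreasing function $\ln\cot(t/2)$. With (A.11), this gives the assertion about $\mu/\sigma$.

Finally, $U_\vartheta$ is continuous, harmonic off $[-\sin\vartheta,\sin\vartheta]$, and equal to $\mu(\vartheta)\ln|z|+O(1)$ at infinity. Thus $\ln|Q|-\Lambda U_\vartheta$ is subharmonic and bounded above outside this interval. The maximum principle and (A.9) give (A.10). □

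We prove Theorem 2 first, since one case of Theorem 1 uses its proof.

PROOF OF THEOREM 2. For $F>0$ put $\lambda=(2F/\pi)^\nu$. If $\pi2^j=FT$, then
$$2\varrho(2^{j+1}\xi)^\nu=\lambda\xi^\nu\ln n.\tag{A.12}$$
The value $F=F_*(c)$ corresponds to $\lambda=1/\sigma(\vartheta_c)$.

*The lower bound.* Fix $F<F_*(c)$. By Lemma 5, there are $\vartheta>\vartheta_c$ and $\lambda'$ with
$$\max\{\lambda,\ c/\mu(\vartheta)\}<\lambda'<1/\sigma(\vartheta).$$
Apply (A.10) with $\Lambda=\lambda'\ln n$ to the polynomial in (2.4). For some fixed $\eta>0$ and all large $n$, every filter of length $N$ has a point $\xi\in(0,\pi/2]$ with
$$|E'(\xi)|\ge n^{\lambda\xi^\nu-1+2\eta}.\tag{A.13}$$

Consider any shrinkage estimator in a $D$-regular stationary system of length $N$. Suppose first that $\pi2^m<FT$. Let $j\ge m$ be the level with $\pi2^j<FT\le\pi2^{j+1}$, and apply Lemma 3 with $\Theta=\max(1,2^{j+1}\xi)$. Here $B=n^{o(1)}$, and (A.1) gives $E^*\ge n^{-o(1)}|E'(\xi)|$. Since $\Theta=O(T)$, (A.12) gives $W(\Theta+1)\le n^{\lambda\xi^\nu+o(1)}$. Therefore some $\Psi_i$, $i\ge j$, is $B$-flat at a point $\omega$ with leakage at least $n^{-1+\eta}$.

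By stationarity, $\Psi_{i-l}$ is $2^lB$-flat at $2^{-l}\omega$, with no smaller leakage. Fix $r$. If $i-r+1\ge m$, select the layers $\Psi_{i-r+1},\dots,\Psi_i$. Otherwise select $\Phi_m,\Psi_m,\dots,\Psi_i$, using (A.6) for $\Phi_m$. In the remaining case $\pi2^m\ge FT$, select $\Phi_m$ alone.

In every case the highest selected level $i'$ has $2^{i'}\gtrsim T$. Lemma 4(a) shows that $\mathcal M(\hat g)\gtrsim\rho_n$ for every shrinkage estimator, and that $\mathcal M(\hat g)/\rho_n\to\infty$ if $2^{i'}>T^2$. So we may assume $2^{i'}\le T^2$, and Lemma 4(b) applies to keep-or-kill estimators.

By (A.3), the sum of $|\Xi|^2$ over the selected layers is at most 1 and has integral at least $2(1-2^{-r})FT$. Among nonnegative functions with these properties, the integral against $|\omega|^{2\gamma}$ is minimized by the indicator of a centered interval. By (2.1),
$$\mathcal M(\hat g)\ge(1-o(1))\,n^{-1}\mathcal V\big((1-2^{-r})FT\big).$$
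Now let $r\to\infty$ and $F\uparrow F_*(c)$.

*The upper bound.* Fix $F>F_*(c)$. Lemma 5 shows that $F_*(c)>1$. Choose $\vartheta<\vartheta_c$ and $\lambda'$ with
$$1/\sigma(\vartheta)<\lambda'<\min\{\lambda,\ c/\mu(\vartheta)\}.$$
Fix a partition $0=t_0<\dots<t_r=\vartheta$ and $\eta>0$ such that, with $\mu_i=\mu(t_i)-\mu(t_{i-1})$,
$$\lambda'\sum_i\mu_i\ln\cot(t_i/2)>1+\eta.$$
Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and let $d_i=\lfloor\frac12\lambda'\mu_i\ln n\rfloor$. Define the filter by (2.5), with
$$Q(s)=s^K\Pi(s),\qquad\Pi(s)=\prod_{i=1}^r\mathsf T_{d_i}^2\Big(\frac s{\sin t_i}\Big),\qquad K=N-2\sum_id_i.\tag{A.14}$$
The integer $K$ is odd, and $K\asymp\ln n$ because $\lambda'\mu(\vartheta)<c$.

We have $|\mathsf T_d|\le e^{d\mathrm g}$ on the real line and $\mathsf T_d\ge e^{d\mathrm g}/2$ on $[1,\infty)$. With (A.9), this gives $\Pi(\sin\xi)\le n^{\lambda'\xi^\nu}$ on $[0,\pi/2]$ and $\Pi(1)\ge n^{1+\eta}$ for large $n$. Also $\Pi\le\Pi(1)$ on $[-1,1]$. Hence $|Q(\sin t)|$ is largest at $t=\pi/2$, and Bernstein's inequality shows that the denominator in (2.5) is at least $\Pi(1)/N$. Consequently,
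$$E(\xi)\le N\xi\,(\sin\xi)^K\min\{1,\ n^{\lambda'\xi^\nu-1-\eta}\},\qquad0\le\xi\le\pi/2.\tag{A.15}$$

On this interval $E\le1/2$ and $E\le2N\sin^K\xi$. Take the geometric mean of these bounds, with weight $1/\log_2(4N)$ on the second. This gives (A.5) with $\beta=K/\log_2(4N)\to\infty$, so the system is $D_0$-regular.

Use the linear estimator with $\pi2^m=FT$. By Lemma 1, its integrated variance is at most $(1+o(1))F^{2\gamma+1}\rho_n$. By Lemma 2 with $\Theta=FT$, (A.12) and (A.15), its squared bias is $O(n^{-F^\nu}+Nn^{-1-\eta})=o(1/n)$. Letting $F\downarrow F_*(c)$ proves (3.2).

*Daubechies filters.* If $F<F_{\rm Dau}(c)$, some fixed $\xi$ has $\lambda\xi^\nu-c\ln\sin\xi<1$. Since $E'(\xi)\ge\pi^{-1}\sin^N\xi$, (A.13) holds, and the lower bound follows as before.

If $F>F_{\rm Dau}(c)$, then $F>1$ and the minimum of $\lambda\xi^\nu-c\ln\sin\xi$ on $(0,\pi/2]$ exceeds 1. By (2.6), $\sum_{l\ge0}E(2^{-l}\xi)\le\xi\sin^N\xi$. Lemmas 1 and 2 then give the upper bound.

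*Comparison of the constants.* Suppose that $F_{\rm Dau}(c)\le F_*(c)$. By (A.9), the function
$$1+c\ln|z|-U_{\vartheta_c}(z)/\sigma(\vartheta_c)$$
is then nonpositive on $[-\sin\vartheta_c,\sin\vartheta_c]$. It is harmonic outside this interval, including at infinity, and vanishes at $z=1$. By the strong maximum principle it vanishes everywhere outside the interval. This is impossible near $z=0$.

As $c\to\infty$, we have $\delta=\pi/2-\vartheta_c\to0$, and (A.11) gives $c\sim4\nu\pi^{-2}\ln(1/\delta)$. Moreover,
$$(\pi/2)^\nu-\sigma(\vartheta_c)=\int_{\vartheta_c}^{\pi/2}\frac{\mu(t)-\mu(\vartheta_c)}{\sin t}\,dt.$$
By (A.11), this is $O(\delta\ln(1/\delta))$, and for each $b>1$ it eventually exceeds $\delta^b$. This proves the first part of (3.3).

For the second part, write $\xi=\pi/2-u$ in the definition of $F_{\rm Dau}$. Only $u=O(c^{-1/2})$ contributes. The logarithm of the maximized expression is at most $(1+o(1))2u/\pi-cu^2/(2\nu)$, with asymptotic equality at $u=2\nu/(\pi c)$. Maximizing over $u$ gives the result. □

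PROOF OF THEOREM 1. Put $y=n^{1/(N+2\gamma+2)}$ and $M=N^{1/\nu}y$. The right side of (3.1) equals
$$M^{2\gamma+1}/n=N^{(2\gamma+1)/\nu}y^{-(N+1)}.$$

For the upper bound, use the linear Daubechies estimator with $2^m=C_1M$. By (2.6) and Lemma 1, its variance is $O(M^{2\gamma+1}/n)$. By Lemma 2 with $\Theta=\pi2^m$, its squared bias is at most a constant times
$$\sup_{\omega>0}(2^{-m-1}\omega)^{N+1}e^{-2\varrho\omega^\nu}\le(CN^{1/\nu}2^{-m})^{N+1}.$$
For large $C_1$ this is at most $y^{-(N+1)}$.

For the lower bound, let $\eta>0$ be a small constant. If $y<1/\eta$, then $M\lesssim T$. A filter of length $N$ is also a filter of any greater odd length, so the proof of Theorem 2 with $c=1$ gives $\mathcal M(\hat g)\gtrsim\rho_n$, as required. If $2^m\ge\eta M$, use (A.6) and Lemma 4(a), noting that $S_m\le N$ and $M^{2\gamma+1}/n=o(N^{-3})$.

Otherwise choose a level $j\ge m$ with $\eta M\le2^j<2\eta M$. Apply Lemma 3 with $\Theta=N^{1/\nu}\le2^j$. Then $E^*\ge(16\pi\eta y)^{-(N+1)}$, and
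$$N^{(2\gamma+1)/\nu}B^5W(\Theta+1)\le C_2^{N+1}$$
with $C_2$ independent of $\eta$. For $\eta=1/(16\pi C_2)$ we obtain a layer of level at least $j$ with $\ell/B^3\ge M^{2\gamma+1}/n$. Lemma 4(a) completes the proof. □

PROOF OF THEOREM 3. The bound on $S_j$ is immediate, and regularity follows from (2.6) and Lemma 1. We first derive a risk bound for any system of Daubechies filters with $N_j\ge N_0$. The use of Talagrand's inequality follows Pensky and Vidakovic (1999).

Let $b_j$ be the vector of wavelet coefficients at level $j$, and put $Z_j=\|\hat b_j-b_j\|$ and $s_j^2=2^{j(2\gamma+1)}/n$. Consider the levels with $s_j\le1$. By Lemma 1, $\mathbf EZ_j\le C_qs_j$. The variable $Z_j$ is a supremum as in (A.2), over functions $f=\sum_kz_kv_k$ with $\|z\|\le1$. Lemma 1 also gives
$$\|f\|_\infty\le C_qs_j\sqrt n,\qquad\operatorname{Var}f(X_1)\le\|f\|_\infty\|f\|_2\|g\|_2\lesssim2^{-j/2}ns_j^2.$$
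Since $2^j\le n$, (A.2) yields
$$P\{Z_j\ge(2C_q+u)s_j\}\le\exp(-u2^{j/2}/C),\qquad u\ge1.$$
It follows that $\sum_j\mathbf E[Z_j^2I(Z_j>\delta_0s_j/2)]=O(1/n)$.

If $Z_j\le\delta_0s_j/2$, the loss at level $j$ is at most $3\min(\|b_j\|^2,\delta_0^2s_j^2)$, whether the level is kept or not. If $Z_j>\delta_0s_j/2$, it is at most $9Z_j^2$. The layer $\Phi_0$ contributes $O(1/n)$. Thus, for any level $J$ with $s_J\le1$, the MISE is $O(s_J^2+\|g-P_Jg\|_2^2)$.

Put $N_J^*=\min_{j\ge J}N_j$. By Lemma 2 and (2.6), for $0<\Theta\le2^J$,
$$\mathcal M(\hat g^{\,\rm th})\lesssim2^{J(2\gamma+1)}/n+(2^{-J}\Theta)^{N_J^*}+1/W(\Theta).\tag{A.16}$$
In the system of the theorem, $N_J^*\gtrsim2^J(J+1)^{-2}$. Take $\Theta=2^{J-1}$. The three assertions follow by choosing $2^J$ within a factor 2 of a large constant times $n^{1/(2\alpha+2\gamma+1)}$, $T$ and $\ln n\,(\ln\ln n)^2$, respectively. □

PROOF OF THEOREM 4. The doubling condition gives $w(t)\le C(t/u)^Cw(u)$ for $t\ge u\ge1$.

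*Sufficiency.* Use Daubechies filters whose lengths are the least odd integers not below $\max\{N_0,2^j/[w(j)d(j)]\}$. Then $S_0<\infty$ by (4.2), and $N_J^*\gtrsim2^J/[w(J)d(J)]$.

In (A.16), take $\Theta=T$ and the least $J$ with $2^J\ge C_3\ln n\,w(\ln\ln n)$. For large $C_3$ and $n$,
$$w(J)\asymp w(\ln\ln n),\qquad\ln(2^J/T)\gtrsim d(J),$$
with constants independent of $C_3$. Hence $N_J^*\ln(2^J/T)\ge\ln n$ if $C_3$ is large enough, and (4.1) follows.

*Necessity.* Assume (4.1), and fix a small $\eta>0$. For each large $j$ choose $n$ with $\ln n\sim\eta2^j/w(j)$. Then $2^j=n^{o(1)}$ and $\ln\ln n\le j$, so
$$\mathcal M(\hat g_n)\le C(\eta2^j)^{2\gamma+1}/n,$$
with $C$ independent of $\eta$. For small $\eta$, Lemma 4(a) therefore forces
$$\ell/B^3\le n^{-1+o(1)}\tag{A.17}$$
for every $B$-flat layer of the estimator whose level is at least $j$. By (A.6), this implies $m<j$.

Apply Lemma 3 at level $j$ with $\Theta=T/2$, which lies in $[1,\pi2^j]$ because $\nu\ge1$ and $\eta$ is small. Since $N_j\le2^{j+1}S_0$, we have $B=n^{o(1)}$. Also $W(\Theta+1)\le n^{1/2+o(1)}$. Thus (A.17) gives $E^*\le n^{-1/3}$, and the first assertion of Lemma 3 yields
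$$(N_j+1)\ln(16\pi2^j/T)\ge\tfrac13\ln n.$$
The logarithm on the left is $O(d(j))$. Hence $N_j2^{-j}\gtrsim1/[w(j)d(j)]$ for all large $j$, and (4.2) follows from $S_0<\infty$. □
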